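# Stochastic Adaptive Linear Quadratic Differential Games with Slowly Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $N$-player linear quadratic stochastic differential games with long-run average costs, whose coefficients are unknown to all players and change with time, continuously or by jumps. The players know the cost weights and observe the state and the inputs. The coefficients stay in an unknown compact set on which the frozen games have uniformly stabilizing feedback equilibria. Neither controllability nor uniqueness of the equilibrium is assumed. Suppose that the rate of variation is bounded, up to an unknown factor, by a known function tending to zero. We construct strategies that almost surely stabilize the system, track equilibria of the frozen games, and form an exact Nash equilibrium against all deviations with uniformly integrable energy. For a small constant rate, they form an $\varepsilon$-equilibrium against deviations with a given bound on the average fourth moment, and exact tracking is in general impossible. For the zero-sum game with constant coefficients, the only assumption is that the Riccati equation has a stabilizing solution, and a deviation need only satisfy $|x(T)|^2=o(T)$.

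## I. Introduction

Many economic, biological and engineering systems are steered by several decision makers with conflicting aims. Differential games [1] describe such interaction, and the linear quadratic (LQ) case is the best understood. When its coefficients are known, linear feedback Nash equilibria are given by algebraic Riccati equations [2]. In practice the coefficients are seldom known, and they rarely stay fixed.

For a single controller with unknown constant coefficients, optimal adaptive laws were obtained in [3], [4] from weighted least squares and random regularization. The controllability assumption was later removed in [5], [6], where only the reachable part of the system is identified. For unknown time-varying coefficients, dynamic regret and stability are studied in, for example, [7], [8].

Less is known for games. The closest work is that of Liu and Guo [9]. For a two-player zero-sum game with constant coefficients, a controllable pair $(A,B)$ and a stabilizing Riccati solution, they give adaptive strategies and theorems on stability, consistency and Nash equilibrium. They pose time-varying coefficients as an open problem and suggest an extension to more players. Later papers treat adaptive stabilization [10], nonzero-sum costs [11], square-root regret when both players follow one algorithm [12], convergence with unobserved opponents under a contraction condition [13], and Thompson sampling for an unknown common drift [14]. All of them concern constant coefficients, and [12] again lists time variation and more players as open.

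The equilibrium property raises a difficulty that a single controller does not face: a deviating player may withhold the excitation on which the others rely. If Player 2 uses $u_2=L_2x$, then no data distinguish $(A,B_2)$ from $(A+\Delta L_2,B_2-\Delta)$. The proof of Theorem 3 in the arXiv version of [9] uses consistency of the estimates under a deviation, whereas consistency is proved there only when both players inject excitation. Time variation makes the difficulty worse, since the deviator can always wait for earlier data to become obsolete.

In this paper we prove stability, tracking and Nash equilibrium for $N$ players with slowly varying coefficients and without controllability. No excitation or consistency is needed after a deviation. For the exact results the players need an upper bound on the rate of variation, up to an unknown factor, and the deviator must obey an integrability condition or, for constant coefficients, a terminal condition. Remark 1 explains why bounded average energy, the condition in [9], is not enough. To our knowledge, this is the first equilibrium theorem for adaptive LQ games with time-varying coefficients.

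Several ingredients are borrowed. Periodic restarting is standard in nonstationary learning [15]. Switching among models until one is not refuted comes from [16], [17]. Biasing the choice of model by its value goes back to [18] and is used for finite zero-sum games in [19]. Learning rules kept in equilibrium by a reaction to deviators appear in [20]. Our main technical steps are a single test that certifies both stability and a lower bound on the deviator's cost, and a system of state thresholds that controls the switching losses without a prior bound on the coefficients.

Section II formulates the problem, describes the strategies and states the results. Section III proves them, and Section IV concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Main Results

### A. Problem Formulation

Consider $N$ players acting on the system
$$dx=\Big(A(t)x+\sum_{i=1}^NB_i(t)u_i\Big)dt+D(t)\,dw. \tag{1}$$
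Here $x\in\mathbb R^n$, $x(0)$ is given, and $w$ is a standard Wiener process for a filtration $(\mathscr F_t)$ satisfying the usual conditions. The coefficients are deterministic and measurable. Write
$$u=(u_1,\dots,u_N)\in\mathbb R^m,\quad \varphi=(x,u),\quad B=[B_1,\dots,B_N],$$
$$M=[A,B],\quad \Sigma=DD^{\mathsf T},\quad \theta=(M,\Sigma).$$
The norm $|\cdot|$ is Euclidean or Frobenius. Player $i$ minimizes the long-run average of
$$J_i(T)=\int_0^Tc_i(\varphi(t))\,dt,\qquad c_i(\varphi)=\varphi^{\mathsf T}W_i\varphi. \tag{2}$$
The matrix $W_i$ is symmetric, and its diagonal block $R_i$ for $u_i$ is positive definite. The zero-sum game of [9] has $N=2$ and $W_1=-W_2=\mathrm{diag}(Q,R_1,-R_2)$.

The information structure is as follows.

1) The weights $W_i$ are common knowledge. Neither $\theta(\cdot)$ nor a bound on it is known.

2) Every player observes the past of $x$ and $u$, as the estimator of [9] does.

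*Definition 1:* For a trajectory and $\beta>0$, let
$$\mu(\beta)=\limsup_{T\to\infty}\ \sup\Big\{\frac1T\int_O|\varphi|^2dt:\ O\subset[0,T],\ \mathrm{meas}(O)\le\beta T\Big\}.$$
The trajectory is *admissible*, or has uniformly integrable energy, if $\mu(\beta)\to0$ as $\beta\to0$.

If $\limsup T^{-1}\int_0^T|\varphi|^4dt\le c$, then $\mu(\beta)\le\sqrt{c\beta}$.

*Definition 2:* A *deviation* of Player $i$ is any progressively measurable input $u_i$ with locally square integrable paths. It may depend on $\theta(\cdot)$. Let $J_i'$ be his cost when the others keep their strategies, and $J_i$ his cost when nobody deviates. The strategies form an *$\varepsilon$-Nash equilibrium* relative to a class of trajectories if, for every $i$ and every deviation,
$$\liminf_{T\to\infty}\frac{J_i'(T)-J_i(T)}T\ge-\varepsilon \tag{3}$$
almost surely on the event that the deviating trajectory is in the class. For $\varepsilon=0$ we say *Nash equilibrium*.

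*Remark 1:* Bounded average energy is too weak a condition even when the coefficients are known. In the scalar zero-sum game with $A=2$, $B_1=0$, $Q=3$ and $B_2=D=R_1=R_2=1$, the Riccati feedback is $u_1=0$, $u_2=-3x$, with payoff $-3$. Suppose the maximizer switches to $u_2=0$ at each time $t_k=2^{2^k}$ and returns to the feedback when $x^2=t_k$. The average energy stays bounded, but the average payoff at the return times tends to $-9/4$.

We next describe the games with frozen coefficients. Let $\mathcal R(\theta)$ be the smallest $A$-invariant subspace containing the ranges of $B$ and $\Sigma$. Consider $e=(\theta,L)$ with $\Sigma\ge0$ and $F=A+BL$ stable, and put $\tilde L=[I,L^{\mathsf T}]^{\mathsf T}$. Define $K(e)$, $S(e)$ and $P_i(e)$ by
$$F^{\mathsf T}K+KF=-I,\quad FS+SF^{\mathsf T}=-\Sigma,\quad F^{\mathsf T}P_i+P_iF=-\tilde L^{\mathsf T}W_i\tilde L. \tag{4}$$
The stationary cost of Player $i$ under $u=Lx$ is
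$$v_i(e)=\mathrm{tr}(P_i\Sigma)=\mathrm{tr}(\tilde L^{\mathsf T}W_i\tilde LS).$$
Let $W_i^{(i)}$ be the block row of $W_i$ for $u_i$, and put $\Lambda_i=B_i^{\mathsf T}P_i+W_i^{(i)}\tilde L$. If $u_i=L_ix+d$ and $u_k=L_kx$ for $k\ne i$, then
$$c_i(\varphi)+2x^{\mathsf T}P_iM\varphi=d^{\mathsf T}R_id+2d^{\mathsf T}\Lambda_ix. \tag{5}$$

*Definition 3:* The pair $e$ is a *frozen equilibrium* if every $\Lambda_i$ vanishes on $\mathcal R(\theta)$. The set of such pairs is $E$, and $E_r=\{e\in E:|e|\le r,\ |K(e)|\le r\}$.

The equations $\Lambda_i=0$, together with (4), are the usual coupled Riccati equations. Each $E_r$ is compact. Indeed, a solution $K\ge0$ of the first equation in (4) forces $F$ to be stable, and the conditions $\Lambda_iA^k[B,\Sigma]=0$ are closed.

The players divide time into windows $I_j=[T_j,T_{j+1}]$ with $T_0=0$. The lengths $H_j$ are integers with $3\le H_j\le H_{j+1}\le2H_j$, so $T_{j+1}\le3T_j$ for $j\ge1$. Put $H_\infty=\lim H_j\le\infty$, and let $\nu_j$ be the total variation of $\theta$ on $[T_j-1,T_{j+1}]$. We make the following assumptions, in which the compact set $\Theta$ and the integer $r_0$ are unknown to the players.

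**A1)** $\theta(t)\in\Theta$ for all $t$, and each $\theta\in\Theta$ has a gain $L$ with $(\theta,L)\in E_{r_0}$.

**A2)** $\nu_j\le r_0$ for large $j$, and $\limsup_{k}T_{k+1}^{-1}\sum_{1\le j\le k}H_j^2\nu_j\le r_0$.

*Remark 2:* For constant $\theta$, A2) is automatic and A1) asks only for one frozen equilibrium. If $\Sigma>0$, this is necessary for a stabilizing linear feedback equilibrium to exist at all, because the gradient of $v_i$ in $L_i$ is $2\Lambda_iS$ and $S>0$.

*Remark 3:* Suppose that $\rho$ is nonincreasing and
$$\mathrm{Var}_{[s,t]}\,\theta\le c\Big(1+\int_s^t\rho(\tau)\,d\tau\Big)\quad\text{for all } s<t. \tag{6}$$
Choose windows with $H_j^2\le\min\{T_j,1/\rho(T_j)\}$ for large $j$. This does not require knowledge of $c$. Summation by parts gives
$$\sum_{j\le k}H_j^2\,\mathrm{Var}_{I_j}\theta\le cH_k^2+c\sum_{j\le k}H_j^2\int_{I_j}\rho\le2cT_{k+1}+O(1).$$
Since $\nu_j\le\mathrm{Var}_{I_{j-1}}\theta+\mathrm{Var}_{I_j}\theta$, A2) holds for $r_0\ge10c$. If $\rho\to0$, however slowly, one can take $H_\infty=\infty$. If $\rho$ is a small constant, one can take $H_j=\lfloor\rho^{-1/2}\rfloor$. The coefficients need not converge: they may oscillate like $\sin\sqrt t$ and make jumps of fixed size at the times $k^2$.

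### B. A List of Models and a Test

*Lemma 1:* For $e\in E$ and $\varepsilon>0$, there are symmetric matrices $\Pi_i$ and $\eta>0$ such that, for every $i$, $\mathrm{tr}(\Pi_i\Sigma)>v_i(e)-\varepsilon$ and
$$c_i(\varphi)+2x^{\mathsf T}\Pi_iM\varphi\ge\eta|\varphi|^2\quad\text{whenever } u_k=L_kx \text{ for all } k\ne i. \tag{7}$$

An *entry* consists of $e\in E$, matrices $\Pi_i$ satisfying (7), and a tolerance $\delta\in(0,1]$ with
$$2\delta|\Pi_i|\le\eta,\qquad 32\,\delta|K|(1+|L|^2)\le1. \tag{8}$$
We fix a list of entries, indexed by $l=1,2,\dots$, such that for every $e=(M,\Sigma,L)\in E$ and $\varepsilon>0$ some $l$ satisfies
$$|e-e_l|<\delta_l/4,\qquad \mathrm{tr}(\Pi_{l,i}\Sigma)>v_i(e)-\varepsilon\quad\text{for all } i. \tag{9}$$
Such a list exists. For each $\varepsilon=1/k$, condition (9) is open in $e$, and by Lemma 1 these open sets cover $E$. Countably many of them suffice.

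By inserting copies of the first entry, we may assume that
$$2+|e_l|+|K_l|+\sum_i|\Pi_{l,i}|+1/\delta_l\le\kappa^l$$
for a known constant $\kappa\ge2$. The list depends only on the weights and dimensions.

In a window of length $H$, put
$$b=H^{1/100},\qquad h=\lceil\sqrt H\,\rceil,\qquad \ell=\lceil(\log H)^{1/3}\rceil.$$
The misfit of a model $M'$ is the observable matrix
$$Z_{M'}(s,t)=\int_s^t(dx-M'\varphi\,d\tau)\,\varphi^{\mathsf T}.$$
A *run* of entry $l$ from time $s$ prescribes $u=L_lx$. It is stopped by the *test* at the first $t$ for which
$$|Z_{M_l}(s+k,t)|\ge\delta_l\int_{s+k}^t|\varphi|^2d\tau+b\quad\text{for some integer } 0\le k\le t-s. \tag{10}$$

A *search* consists of successive runs of the entries $1,\dots,\ell,1,\dots,\ell,\dots$, with a probing signal $p(t)$ added to the prescribed input. For $a=1,\dots,m$, the $a$th coordinate of $p(t)$ is $\sum_\omega\sin\omega t$, where $\omega$ ranges over the integers in $((a-1)(n+1),\,a(n+1)]$.

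### C. The Adaptive Strategies

Every procedure below is cut off at the end of the current window. A *normal window* has three steps.

*Step 1.* Search until one run has lasted for time $2h$. Call this time $\sigma$.

*Step 2.* Compute $\Sigma^\circ=(\langle x\rangle_\sigma-\langle x\rangle_{\sigma-h})/h$ from the quadratic variation of $x$. Call $(M',\Sigma',L)\in E$ a *fit* if
$$|Z_{M'}(\sigma-h,\sigma)|\le h/b,\qquad|\Sigma'-\Sigma^\circ|\le1/b.$$
Take the least integer $r\le b$ for which $E_r$ contains a fit. Let $(\hat\theta_j,\hat L_j)$ be the lexicographically first fit in $E_r$.

*Step 3.* Apply $u=\hat L_jx$ as long as $|x|<b$. Afterwards, or if no fit was found, start a new search and continue it to the end of the window.

At the end of a normal window, the players compare the observed inputs with the prescribed ones. If these differ on a set of positive measure for some player, let $i$ be the first such player. All later windows are then *guarded* against him.

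In a guarded window put $\Sigma^\circ=\langle x\rangle_{T_j}-\langle x\rangle_{T_j-1}$. An entry $l\le\ell$ is *available* if it has not yet been run in this window and currently $|x|^2<\kappa^{-4l}H$. At time $T_j$, and after each run, the players run the first available entry that maximizes $\mathrm{tr}(\Pi_{l,i}\Sigma^\circ)$. This run has no probing, and it also ends if $|x|^2$ reaches $\kappa^{-4l}H$. Once no entry is available, they search to the end of the window.

The closed loop is well defined. The gains in each window are bounded, so the state cannot explode. The switching times cannot accumulate, because each stop by the test requires an increment of size at least $b$ in one of finitely many continuous processes. If nobody deviates, the inputs are functions of the past state alone.

### D. The Main Results

The constants $C$ and $H_*$ below depend on $\Theta$, $r_0$, the weights and the list, but not on the path $\theta(\cdot)$.

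*Theorem 1 (stability):* Let A1) and A2) hold, and suppose nobody deviates. There are $C$ and $H_*$ such that, if $H_\infty\ge H_*$, then almost surely
$$\limsup_{T\to\infty}\frac1T\int_0^T|\varphi|^4dt\le C,\qquad|x(T)|^2=o(T).$$
In particular, the trajectory is admissible.

*Theorem 2 (tracking):* Let A1) and A2) hold, and suppose nobody deviates. There is a process $\bar e(t)=(\bar\theta(t),\bar L(t))$, constant on each window and with values in a compact subset of $E$, with the following property. For every $\varepsilon>0$ there is $H_*$ such that, if $H_\infty\ge H_*$, then almost surely
$$\limsup_{T\to\infty}\frac1T\int_0^T\big(|\bar\theta(t)-\theta(t)|+|u-\bar L(t)x|^2\big)dt\le\varepsilon, \tag{11}$$
$$\limsup_{T\to\infty}\frac1T\Big|J_i(T)-\int_0^Tv_i(\bar e(t))\,dt\Big|\le\varepsilon\quad\text{for all } i. \tag{12}$$
Both limits are therefore zero if $H_\infty=\infty$. If $\theta$ is constant and $H_j=2^{j+2}$, then almost surely $\hat B_j\to B$, $\hat\Sigma_j\to\Sigma$, and $\hat A_j\to A$ on $\mathcal R(\theta)$.

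*Theorem 3 (equilibrium):* Let A1) and A2) hold.

(a) If $H_\infty=\infty$, the strategies form a Nash equilibrium relative to the admissible trajectories.

(b) For all $\varepsilon,c>0$ there is $H_*$ such that, if $H_\infty\ge H_*$, they form an $\varepsilon$-Nash equilibrium relative to the trajectories with $\limsup T^{-1}\int_0^T|\varphi|^4dt\le c$.

(c) If $\theta$ is constant and $H_j=2^{j+2}$, they form a Nash equilibrium relative to the trajectories with $|x(T)|^2=o(T)$.

(d) Let $H_\infty=\infty$, and suppose the deviator's input differs from the one prescribed to him by at most a constant. Then (3) holds almost surely with $\varepsilon=0$, with no condition on the trajectory.

*Remark 4:* A definition that exempts unstable trajectories could be met by threatening to destabilize the system. No such threat is prescribed here. In guarded windows the other players always use equilibrium gains of a listed model that the current test has not rejected, and part (d) has no exemption.

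For the zero-sum game, put $R=\mathrm{diag}(R_1,-R_2)$ and consider
$$A^{\mathsf T}P+PA+Q-PBR^{-1}B^{\mathsf T}P=0. \tag{13}$$
A symmetric solution is *stabilizing* if $A-BR^{-1}B^{\mathsf T}P$ is stable. There is at most one such solution. It exists on an open set of coefficients and depends continuously on them [21]. Denote it by $P(\theta)$, and put $L^*(\theta)=-R^{-1}B^{\mathsf T}P(\theta)$.

*Corollary 1:* In the zero-sum game, let $\theta(t)$ stay in a compact set on which (13) has a stabilizing solution. Let A2) hold with $H_\infty=\infty$. If nobody deviates, then almost surely
$$\frac1T\int_0^T|u-L^*(\theta(t))x|^2dt\to0,\qquad\frac1T\Big(J_1(T)-\int_0^T\mathrm{tr}\big(P(\theta(t))\Sigma(t)\big)dt\Big)\to0.$$
Moreover, the payoff $J=\limsup J_1(T)/T$ satisfies
$$J(u_1^*,u_2)\le J(u_1^*,u_2^*)\le J(u_1,u_2^*),$$
where $u^*$ denotes the adaptive strategies and the deviations are those of Theorem 3(a), (c) or (d).

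For constant coefficients this gives the value $\mathrm{tr}(D^{\mathsf T}PD)$ of [9] without controllability. Exact tracking cannot be extended to any positive constant rate of variation.

*Proposition 1:* Take the scalar zero-sum game with $B_2=0$ and $B_1=D=Q=R_1=R_2=1$, and let $\tau\ge1$. Consider any strategies, possibly randomized, that do not depend on $A(\cdot)$ and give a unique solution for each path below. There is a path $A(t)\in\{0,1\}$, constant on each $[k\tau,(k+1)\tau)$, for which
$$\liminf_{T\to\infty}\frac1T\int_0^T|u-L^*(\theta(t))x|^2dt>0\quad\text{a.s.}$$
This path satisfies (6) with $c=1$ and $\rho=1/\tau$.

## III. Proof

We drop the window index from $H$, $b$, $h$ and $\ell$. Put $y_j=|x(T_j)|^2$ and $X_j=\max_{I_j}|x|^2$. The symbol $\|\cdot\|_k$ denotes the $L^k$ norm conditional on $\mathscr F_{T_j}$.

A probability is *negligible* if it is $O(H^{-k})$ for every $k$. We often use that $\lambda^{\ell^2}=H^{o(1)}$ for every constant $\lambda>1$. Window $j$ is *quiet* if $\nu_j\le H^{-1/2}$, and $\iota_j$ is the indicator that it is not quiet.

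A run of entry $l$ ends in a *false alarm* if the test stops it although $|M(t)-M_l|\le\delta_l/2$ throughout the run. We need five further lemmas.

*Lemma 2:* Consider a run of an entry $l\le\ell$ starting at a stopping time $s$, and let $t$ be any time in the run.

(i) Whatever the inputs, the probability of a false alarm given $\mathscr F_s$ is negligible.

(ii) Suppose $|u-L_lx|$ is bounded by a constant. There is $\lambda\ge2$, depending on that constant but not on $l$, such that
$$|x(t)|^2\le\lambda^l\big(e^{-(t-s)/\lambda^l}|x(s)|^2+b\big), \tag{14}$$
$$\int_{s'}^t|\varphi|^2d\tau\le\lambda^l\big(|x(s')|^2+b+t-s'\big) \tag{15}$$
for every $s'=s+k\le t$ with $k\ge0$ an integer.

(iii) If $u_k=L_{l,k}x$ for all $k\ne i$, then, whatever $u_i$ is,
$$\int_s^tc_i\,d\tau\ge\int_s^t\mathrm{tr}(\Pi_{l,i}\Sigma(\tau))\,d\tau-\kappa^l\big(|x(s)|^2+|x(t)|^2+2b\big). \tag{16}$$

*Lemma 3:* Suppose the inputs differ from the prescribed ones by at most a constant. For each $k\ge1$, if $\nu_j\le r_0$ and $H$ is large, then
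$$\Big\|\sup_{I_j}|\varphi|^2\Big\|_k\le H^{o(1)}(y_j+b^4),\qquad\|y_{j+1}\|_k\le y_j/H+b^3. \tag{17}$$

Let $\mathcal T$ be the set of triples $(\theta,\theta',L)$ such that
$$\theta\in\Theta,\quad(\theta',L)\in E_{r_0},\quad B'=B,\quad\Sigma'=\Sigma,\quad A'=A\text{ on }\mathcal R(\theta).$$
Let $E^*$ be the set of the corresponding pairs $(\theta,L)$.

*Lemma 4:* The sets $\mathcal T$ and $E^*$ are compact, and $E^*\subset E$.

Let $(\bar\theta_j,\theta_j',\bar L_j)$ be the lexicographically first point of $\mathcal T$ nearest to $(\theta(T_j),\hat\theta_j,\hat L_j)$. If no fit was found, use $\hat\theta_j=0$ and $\hat L_j=0$. Put $\bar e(t)=\bar e_j=(\bar\theta_j,\bar L_j)$ on window $j$.

*Lemma 5:* There are $C$ and $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$ and $H$ large, depending on $\gamma$. Suppose nobody deviates, window $j$ is quiet, and $y_j\le b^4$. Then, with conditional probability at least $1-1/H$:

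(i) Step 1 ends at a time $\sigma\le T_j+Ch$, a fit is found, and $(\theta(T_j),\hat\theta_j,\hat L_j)$ is within $\gamma$ of $\mathcal T$;

(ii) the gain $\hat L_j$ is kept until $T_{j+1}$, $\int_\sigma^{T_{j+1}}|\varphi|^4dt\le CH$, and
$$\sup_{\sigma\le t\le T_{j+1}}\Big|\int_\sigma^txx^{\mathsf T}d\tau-(t-\sigma)S(\bar e_j)\Big|\le C\gamma H. \tag{18}$$

A quiet window in which (i) and (ii) hold is called *successful*.

*Lemma 6:* Let A2) hold and let $H_\infty$ be large. Let $U_j\ge0$ be square integrable and $\mathscr F_{T_{j+1}}$-measurable. Suppose that, for all large $j$,
$$\|U_j\|_2\le H_j^{-1/10}(1+U_{j-1})+\iota_jH_j^{1/10}. \tag{19}$$
Then $\limsup_TT^{-1}\sum_{T_j<T}H_jU_j\le CH_\infty^{-1/10}$ almost surely.

### A. Proof of Theorem 1

Fix $\gamma\le\gamma_0$. Let $O_j=[T_j,\sigma]$ if window $j$ is successful, and $O_j=I_j$ otherwise. Define
$$Y_j=\frac1{H_j}\int_{O_j}(1+|\varphi|^4)\,dt,\qquad\xi_j=H_j^{1/2}\big(y_j/b_j^4\big)^{200}.$$
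These variables have finite moments, since the gains in each window have a deterministic bound.

Let $H$ be large. If $y_j\le b^4$, then Lemmas 3 and 5 and Hölder's inequality give
$$\|Y_j\|_2\le b^9(H^{-1/4}+\iota_j).$$
If $y_j>b^4$, Lemma 3 gives $\|Y_j\|_2\le by_j^2\le b^9H^{-1/2}\xi_j$. The second bound in (17), with $k=400$, gives
$$\|\xi_{j+1}\|_2\le2^{200}(2H)^{1/2}\big(H^{-200}\xi_j+H^{-2}\big)\le H^{-1}(1+\xi_j).$$
Since $b^9=H^{0.09}$, the variables $U_j=Y_j+\xi_{j+1}$ satisfy (19). Lemma 6 yields
$$\limsup_{T\to\infty}\frac1T\sum_{T_j<T}\int_{O_j}(1+|\varphi|^4)\,dt\le CH_\infty^{-1/10}\quad\text{a.s.} \tag{20}$$
On $I_j\setminus O_j$ the integral of $|\varphi|^4$ is at most $CH_j$, and $\sum_{T_j<T}H_j\le3T$ for large $T$. Taking $\gamma=\gamma_0$ proves the first assertion.

Iterating (17) gives $\mathbb Ey_j^2\le Cb_j^6$, and then $\mathbb EX_j^2\le b_j^{10}$, for large $j$. Hence
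$$\sum_j\mathbb E(X_j/T_j)^2\le O(1)+C\sum_jT_j^{-1.9}<\infty.$$
Thus $X_j=o(T_j)$ almost surely, which proves the second assertion. ∎

### B. Proof of Theorem 2

On $I_j\setminus O_j$ we have $u=\hat L_jx$, $|\hat L_j-\bar L_j|\le\gamma$ and $|\bar\theta_j-\theta(t)|\le\gamma+H^{-1/2}$. This part of the window therefore contributes at most $C\gamma H$ to the integral in (11).

By (18) and the formula $v_i=\mathrm{tr}(\tilde L^{\mathsf T}W_i\tilde LS)$, in a successful window
$$\int_\sigma^tc_i\,d\tau=(t-\sigma)v_i(\bar e_j)+O(\gamma H),$$
uniformly in $t$. On $O_j$, the integrands in (11) and (12) are bounded by $C(1+|\varphi|^4)$, because $E^*$ is compact. By (20), both upper limits are at most $C(\gamma+H_\infty^{-1/10})$. Choosing first $\gamma$ and then $H_*$ proves (11) and (12).

Now let $\theta$ be constant, $\Theta=\{\theta\}$ and $H_j=2^{j+2}$. Both $\mathbb P(y_j>b_j^4)\le Cb_j^{-2}$ and $1/H_j$ are summable. By the Borel–Cantelli lemma, for every $\gamma$ all but finitely many windows are successful. The last assertion follows from the definition of $\mathcal T$. ∎

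### C. Proof of Theorem 3

Fix a player $i$ and $\varepsilon\in(0,1)$. By compactness, there is $l_*$ such that every $e\in E^*$ satisfies (9) for some $l\le l_*$. Put
$$\delta_*=\min_{l\le l_*}\delta_l,\qquad\gamma=\min\{\gamma_0,\ \delta_*/8,\ \varepsilon\kappa^{-l_*}\}.$$
In this proof $C$ does not depend on $\varepsilon$, but the meaning of "$H$ large" does.

We compare both trajectories with the deterministic benchmark
$$v_j^+=\max\{v_i(e):\ e=(\theta,L)\in E^*,\ |\theta-\theta(T_j)|\le\gamma\}.$$
This set is nonempty by A1), and $|v_j^+|\le C$. Let $v^+(t)=v_j^+$ on window $j$.

*The cost without deviation.* In a successful window $v_i(\bar e_j)\le v_j^+$. The proof of Theorem 2 therefore shows that, for $H_\infty$ large,
$$\limsup_{T\to\infty}\frac1T\Big(J_i(T)-\int_0^Tv^+dt\Big)\le C\varepsilon\quad\text{a.s.} \tag{21}$$

*One guarded window.* If Player $i$ never departs from his prescription, the two trajectories coincide. Otherwise all windows from some index on are guarded against him, and the earlier windows contribute a finite cost. We work on this event, and $x$ now denotes the deviating trajectory.

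Choose a maximizer in the definition of $v_j^+$ and an index $l_j\le l_*$ satisfying (9) for it. This index is deterministic. If window $j$ is quiet and $H$ is large, then $l_*\le\ell$ and $\nu_j\le\gamma$. It follows that
$$|M(t)-M_{l_j}|\le\delta_{l_j}/2\ \text{ on } I_j,\qquad\mathrm{tr}(\Pi_{l_j,i}\Sigma^\circ)\ge v_j^+-3\varepsilon.$$

Call a guarded window *bad* if it is not quiet, if the guarding run of $l_j$ ends in a false alarm, or if $X_j\ge\kappa^{-4l_*}H$. In any other guarded window, entry $l_j$ is available until it is chosen, and its run then lasts to the end of the window. So no search occurs, and every entry $l$ that is run satisfies $\mathrm{tr}(\Pi_{l,i}\Sigma^\circ)\ge v_j^+-3\varepsilon$.

Each entry is run at most once, and during the run of entry $l$,
$$|x|^2\le\min\{X_j,\kappa^{-4l}H\}\le\kappa^{-2l}\sqrt{X_jH}.$$
Add (16) over the runs, using $|\Sigma(t)-\Sigma^\circ|\le H^{-1/2}$ and $\sum_l\kappa^{-l}\le1$. For every $t\in I_j$ we obtain
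$$\begin{aligned}\int_{T_j}^tc_i\,d\tau&\ge(v_j^+-3\varepsilon)(t-T_j)-2\sqrt{X_jH}-\kappa^\ell\big(\sqrt H+2\ell b\big)\\&\ge v_j^+(t-T_j)-2\sqrt{X_jH}-4\varepsilon H.\end{aligned} \tag{22}$$

*Summation.* Let $\mathcal B$ be the union of the bad windows. On $\mathcal B$ we use $c_i-v^+\ge-C(1+|\varphi|^2)$. Put
$$\bar X=\limsup_{T\to\infty}\frac1T\sum_{T_j<T}X_j,\qquad\bar Y=\limsup_{T\to\infty}\frac1T\int_{\mathcal B\cap[0,T]}(1+|\varphi|^2)\,dt.$$
By (21), (22) and the Cauchy–Schwarz inequality,
$$\liminf_{T\to\infty}\frac{J_i'(T)-J_i(T)}T\ge-C\big(\varepsilon+\bar X^{1/2}+\bar Y\big)\quad\text{a.s.} \tag{23}$$
It remains to bound $\bar X$ and $\bar Y$.

*Parts (a) and (b).* Let $g_j$ be the largest oscillation of $\int D\,dw$ over the unit intervals with integer endpoints in $I_j$. Let $I_j'$ be such an interval on which $X_j$ is attained. By (1),
$$X_j\le C\Big(\int_{I_j'}|\varphi|^2dt+g_j^2\Big).$$
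Since $\|g_j^2\|_2\le CH^{1/2}$, Lemma 6 applies to $U_j=g_j^2/H_j$. The intervals $I_j'$ have upper density at most $1/H_\infty$. Hence, for every $\beta>0$ with $\beta\ge H_\infty^{-1/10}$,
$$\bar X\le C(\mu(\beta)+\beta).$$
By Lemma 2(i), Lemma 6 also applies to the sum of $\iota_j$ and the indicator of a false alarm for $l_j$. So the upper density of $\mathcal B$ is less than $\beta'=C(\beta+\kappa^{4l_*}\bar X)$, and
$$\bar Y\le\beta'+\mu(\beta').$$

In (a), let $\beta\to0$. Admissibility gives $\bar X=\bar Y=0$. Then let $\varepsilon\to0$ along a sequence in (23).

In (b), we have $\mu(\beta)\le\sqrt{c\beta}$. Thus $\bar X$ and $\bar Y$ are bounded by deterministic quantities that tend to zero as $H_\infty\to\infty$, with $\varepsilon$ and $c$ fixed. Rescaling $\varepsilon$ gives the claim.

*Part (c).* Every window is quiet. By Lemma 2(i) and the Borel–Cantelli lemma, only finitely many of the runs of $l_j$ end in a false alarm. The condition $|x(T)|^2=o(T)$ gives $X_j=o(H_j)$. Hence $\bar X=0$, and there are finitely many bad windows, so $\bar Y=0$. Let $\varepsilon\to0$.

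*Part (d).* Lemma 3 applies to the deviating trajectory. Suppose a guarded window is quiet and $y_j\le b^4$. By Lemma 2(i), (17) and Markov's inequality, it is bad with conditional probability at most $1/H$. Therefore
$$Y_j'=\frac1{H_j}\Big(X_j+\int_{\mathcal B\cap I_j}(1+|\varphi|^2)\,dt\Big)$$
obeys the same bounds as $Y_j$ in the proof of Theorem 1. Lemma 6, applied to $Y_j'+\xi_{j+1}$, gives $\bar X=\bar Y=0$. Let $\varepsilon\to0$. ∎

### D. Proof of Corollary 1

The pair $(\theta,L^*(\theta))$ has $P_1=-P_2=P(\theta)$ and $\Lambda_1=\Lambda_2=0$. By continuity, A1) holds after enlarging $r_0$.

Let $e=(\theta,L)\in E^*$. Then $P_2=-P_1$, and Definition 3 says that $L=-R^{-1}B^{\mathsf T}P_1$ on $\mathcal R(\theta)$. This subspace is $A$-invariant and contains the range of $B$. The restrictions of the quadratic forms $P_1$ and $P(\theta)$ to it are thus both stabilizing solutions of the restricted equation (13), so they coincide. The ranges of $\Sigma$ and $S(e)$ lie in $\mathcal R(\theta)$, and therefore
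$$v_1(e)=\mathrm{tr}(P(\theta)\Sigma),\qquad(L-L^*(\theta))S(e)=0.$$

By (18), in a successful window
$$\int_\sigma^{T_{j+1}}|(\bar L_j-L^*(\bar\theta_j))x|^2dt\le C\gamma H.$$
The two limits now follow from (11), (12), (20) and the uniform continuity of $P$ and $L^*$ on $\Theta$. The saddle inequalities are consequences of (3) for $i=1,2$. ∎

### E. Proof of Proposition 1

Draw the values of $A$ on the successive intervals by independent fair coin tosses. Fix $s=k\tau$, and condition on the past and on the players' randomization. Let $\sigma$ be the smaller of $s+1$ and the first $t$ with $\int_s^tx^2=1$.

Let $\mathbb P_a$ be the law of the trajectory on $[s,\sigma]$ when $A=a$. By Girsanov's theorem, $\mathbb P_0$ and $\mathbb P_1$ are equivalent, and each density has second moment at most $\exp(1)<3$. The stabilizing solutions are $p_0=1$ and $p_1=1+\sqrt2$. Put $Y_a=\int_s^\sigma|u_1+p_ax|^2dt$.

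Suppose $\mathbb P_a(Y_a\ge\eta)\le\eta$ for both $a$, where $\eta<1/2$. Then $Y_0,Y_1<\eta$ with $\mathbb P_0$-probability at least $1-\eta-\sqrt{3\eta}$. On this event $\int_s^\sigma x^2<2\eta$, so $\sigma=s+1$ and $\int_s^{s+1}u_1^2<6\eta$. By (1), the path of $w$ is then within $4\sqrt\eta$ of a constant in $L^2[s,s+1]$. The probability of this tends to zero with $\eta$. We reach a contradiction for a small absolute constant $\eta$.

Thus, given the past, each interval contributes at least $\eta$ to the tracking error with probability at least $\eta/2$. The martingale law of large numbers makes the lower limit at least $\eta^2/(2\tau)$ almost surely. Fubini's theorem gives a deterministic path with this property. ∎

## IV. Conclusions

We have constructed adaptive equilibria for $N$-player LQ stochastic differential games whose unknown coefficients vary slowly, without controllability. The equilibrium is exact against admissible deviations when a vanishing bound on the rate of variation is known. For a small constant rate it is approximate, against deviations with a given fourth moment bound.

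The construction establishes existence. It is not computationally efficient, it gives no convergence rate, and we do not claim subgame perfection. Several questions remain. Can one set of strategies be an exact equilibrium for all vanishing rates at once? What is the best $\varepsilon$ for a given constant rate? What can be achieved when the players do not observe each other's inputs?

## Appendix

*Proof of Lemma 1:* Use the variables $(x,d)$ of (5). Replacing $P_i$ by $P_i-aK$ turns (5) into
$$d^{\mathsf T}R_id+2d^{\mathsf T}\Lambda_ix+a|x|^2-2a\,x^{\mathsf T}KB_id.$$
For small $a>0$ this form is positive definite on the subspace $x\in\mathcal R(\theta)$, and $a\,\mathrm{tr}(K\Sigma)<\varepsilon$. If $\mathcal R(\theta)=\mathbb R^n$, we are done.

Otherwise let the rows of $U$ be an orthonormal basis of $\mathcal R(\theta)^\perp$. Then $UB=0$, $U\Sigma=0$ and $UF=F_\perp U$ with $F_\perp$ stable. Let $F_\perp^{\mathsf T}K_\perp+K_\perp F_\perp=-I$, and take
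$$\Pi_i=P_i-aK-a'U^{\mathsf T}K_\perp U.$$
The last term adds $a'|Ux|^2$ to the form and leaves $\mathrm{tr}(\Pi_i\Sigma)$ unchanged. A form that is positive definite on the kernel of a nonnegative form becomes positive definite when a large multiple of the latter is added. This gives (7) for large $a'$. ∎

*Proof of Lemma 2:* We omit the index $l$ from $\delta$, $K$ and $\Pi_i$.

(i) We have $Z_{M_l}=\int(M(\tau)-M_l)\varphi\varphi^{\mathsf T}d\tau+\int D\,dw\,\varphi^{\mathsf T}$. At a false alarm, for one of at most $H+1$ starting times,
$$\Big|\int D\,dw\,\varphi^{\mathsf T}\Big|\ge\frac\delta2\int|\varphi|^2d\tau+b.$$
This matrix has $q=n(n+m)$ components, each with quadratic variation at most $r_0\int|\varphi|^2$. So, up to sign, some component $Y$ satisfies $Y\ge\alpha\langle Y\rangle/2+b/\sqrt q$, where $\alpha=\delta/(r_0\sqrt q)$. The exponential supermartingale inequality bounds the total probability by
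$$2q(H+1)\exp\big(-\delta b/(r_0q)\big).$$
This is negligible, since $1/\delta\le\kappa^\ell=H^{o(1)}$.

For the other parts we use Itô's formula. For symmetric $\Pi$ and $s'=s+k\le t$,
$$x^{\mathsf T}\Pi x\Big|_{s'}^t=\int_{s'}^t\big(2x^{\mathsf T}\Pi M_l\varphi+\mathrm{tr}(\Pi\Sigma(\tau))\big)d\tau+\mathrm{err}, \tag{24}$$
where, by (10), $|\mathrm{err}|\le2|\Pi|\big(\delta\int_{s'}^t|\varphi|^2d\tau+b\big)$.

(iii) Take $\Pi=\Pi_i$ and $s'=s$ in (24), and apply (7). By (8), the term $\eta\int|\varphi|^2$ absorbs the integral in the error. This gives (16).

(ii) Put $f=u-L_lx$, $V=x^{\mathsf T}Kx$ and $\mathcal I(t)=\int_{s'}^t|x|^2d\tau$. We have
$$2x^{\mathsf T}KM_l\varphi=-|x|^2+2x^{\mathsf T}KB_lf,\qquad|\varphi|^2\le2(1+|L_l|^2)|x|^2+2|f|^2,$$
where $B_l$ is the input matrix of the model $M_l$. Hence (24), (8) and Young's inequality give
$$|V(t)-V(s')+\mathcal I(t)|\le\tfrac14\mathcal I(t)+G(b+t-s'),\qquad G=C\kappa^{4l}. \tag{25}$$
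The upper bound in (25) gives (15).

Suppose $[s',s'+1]$ lies in the run. Averaging the lower bound in (25) over this interval gives
$$V(s')\le(|K|+5/4)\,\mathcal I(s'+1)+2Gb.$$
The upper bound then gives
$$V(s'+1)\le\Big(1-\frac3{4|K|+5}\Big)V(s')+4Gb.$$
Also $V(t)\le V(s')+2Gb$ for $t\le s'+1$, and $\lambda_{\min}(K)\ge1/(2|F|)$. Iteration proves (14). All the constants are polynomial in $\kappa^l$, so they are bounded by $\lambda^l$ for a suitable $\lambda$. ∎

*Proof of Lemma 3:* Call one pass of a search through the entries $1,\dots,\ell$ a cycle, and count the guarding runs of a window as one more cycle. Let $N_c$ be the number of cycles begun in the window.

By (9) and the compactness of $E_{r_0}$, there is $l_0$ such that each $\theta\in\Theta$ has an $l\le l_0$ with $|M-M_l|<\delta_l/4$. Put $\delta_0=\min_{l\le l_0}\delta_l$, and let $H$ be so large that $\ell\ge l_0$.

Consider a search cycle in which the test stops all $\ell$ runs. Either it contains a false alarm, or $\theta$ varies by more than $\delta_0/4$ during it. At most two cycles in the window are not of this kind. Hence all but at most $k_0=\lceil4r_0/\delta_0\rceil+2$ cycles contain a false alarm.

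By Lemma 2(i), each cycle contains a false alarm with conditional probability at most $\pi$, where $\pi$ is negligible. Therefore
$$\mathbb P(N_c\ge k_0+q\mid\mathscr F_{T_j})\le\binom{k_0+q}q\pi^q\le2^{k_0}(2\pi)^q.$$
It follows that $\Xi=\lambda^{\ell^2N_c}$ satisfies $\|\Xi\|_k=H^{o(1)}$.

If consecutive runs cover $[s,t]$, iterating (14) gives
$$|x(t)|^2\le\Xi\big(e^{-(t-s)/\lambda^\ell}|x(s)|^2+2b\big).$$
During runs, $|\varphi|^2\le H^{o(1)}(1+|x|^2)$. While $\hat L_j$ is in use, $|x|\le b$ and $|\varphi|^2\le Cb^4$. This proves the first bound in (17).

Whether or not $\hat L_j$ is used, we also have $y_{j+1}\le\Xi(e^{-H/\lambda^\ell}y_j+3b^2)$. This proves the second bound. ∎

*Proof of Lemma 4:* The condition $A'=A$ on $\mathcal R(\theta)$ means $(A'-A)A^k[B,\Sigma]=0$ for all $k$, which is closed. So $\mathcal T$ and $E^*$ are compact.

For $(\theta,\theta',L)\in\mathcal T$ we have $\mathcal R(\theta')=\mathcal R(\theta)$. The matrices $F=A+BL$ and $F'=A'+BL$ preserve this subspace and agree on it, so $F$ is stable there. On the quotient space $F$ acts as $A$. This action is stable, because $(A,B)$ is stabilizable by A1). Thus $F$ is stable.

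The formula
$$P_i=\int_0^\infty e^{F^{\mathsf T}t}\tilde L^{\mathsf T}W_i\tilde Le^{Ft}dt$$
shows that the two models have the same bilinear form $P_i$ on $\mathcal R(\theta)$. This subspace contains the range of $B_i$, so the two matrices $\Lambda_i$ agree on it. Hence $(\theta,L)\in E$. ∎

*Proof of Lemma 5:* The proof has three parts.

*1) The data.* With $l_0$ as in the proof of Lemma 3, some entry $l\le l_0$ satisfies $|M(t)-M_l|\le\delta_l/2$ on the whole quiet window. Except with negligible probability, Step 1 therefore ends during its first cycle, with a run of some entry $l'\le l_0$. Then $\sigma\le T_j+2hl_0$. Since $y_j\le b^4$, (14) and (15) give
$$\sup_{[\sigma-h,\sigma]}|x|^2\le Cb,\qquad\int_{\sigma-h}^\sigma|\varphi|^2dt\le Ch.$$

Let $z(t)$ collect the pairs $(\cos\omega t,\sin\omega t)$ for all probing frequencies. Then $\dot z=\Omega z$ with $\Omega$ skew-symmetric, and $p=\Gamma z$ for a constant matrix $\Gamma$. Put $\psi=(x,z)$ and $L_0=L_{l'}$. With $A$ and $B$ evaluated at $T_j$, define $F_0=A+BL_0$ and
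$$\Phi=\begin{bmatrix}I&0\\L_0&\Gamma\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}F_0&B\Gamma\\0&\Omega\end{bmatrix},\qquad G=\frac1h\int_{\sigma-h}^\sigma\psi\psi^{\mathsf T}dt.$$
Then $\varphi=\Phi\psi$ on $[\sigma-h,\sigma]$, $|G|\le C$, and $G_{zz}=I/2+O(1/h)$.

For each of the first $l_0$ runs, consider $\int D\,dw\,\psi^{\mathsf T}$ from time $h$ after its start until its end. Its quadratic variation is at most $Ch$ by (14) and (15). So all these integrals are at most $h^{3/4}$, except with negligible probability. On this event,
$$|Z_{M(T_j)}(\sigma-h,\sigma)|\le C(\nu_jh+h^{3/4})\le h/b,\qquad|\Sigma^\circ-\Sigma(T_j)|\le\nu_j\le1/b.$$
By A1), $E_{r_0}$ contains a fit. Hence $(\hat\theta_j,\hat L_j)\in E_{r_0}$.

Subtracting the two misfits, and applying Itô's formula to $\psi\psi^{\mathsf T}$, we get
$$|(\hat M_j-M(T_j))\Phi G\Phi^{\mathsf T}|\le2/b,\qquad|\hat\Sigma_j-\Sigma(T_j)|\le2/b,$$
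$$|\mathcal AG+G\mathcal A^{\mathsf T}+\mathrm{diag}(\Sigma(T_j),0)|\le C(b/h+\nu_j+h^{-1/4}).$$

*2) Identification.* Suppose these estimates were compatible with a distance greater than $\gamma$ from $\mathcal T$, for arbitrarily large $H$. Pass to a subsequence along which $l'$ is constant and all the bounded quantities converge. We obtain $\theta\in\Theta$, $(\theta',L)\in E_{r_0}$ and $G\ge0$ such that $(\theta,\theta',L)\notin\mathcal T$, $\Sigma'=\Sigma$, and
$$(M'-M)\Phi G\Phi^{\mathsf T}=0,\qquad\mathcal AG+G\mathcal A^{\mathsf T}=-\mathrm{diag}(\Sigma,0),\qquad G_{zz}=I/2. \tag{26}$$

Put $\Delta_B=B'-B$ and $\Delta_0=A'-A+\Delta_BL_0$. Since $G\ge0$, the first relation shows that $[\Delta_0,\Delta_B\Gamma]$ vanishes on the range of $G$.

If $Gq=0$ with $q=(q_x,q_z)$, the second relation gives $\Sigma q_x=0$ and then $G\mathcal A^{\mathsf T}q=0$. So the range of $G$ is $\mathcal A$-invariant and contains $\mathrm{range}(\Sigma)\times\{0\}$. Consequently $\Delta_0F_0^k\Sigma=0$ for all $k$.

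Let $\omega$ be a frequency of the $a$th input coordinate, and put $s=\sqrt{-1}\,\omega$. Choose $\zeta$ with $\Omega\zeta=s\zeta$ and $\Gamma\zeta=2\mathbf 1_a$, where $\mathbf 1_a$ is the $a$th unit vector. By (26), the vector $G(0,\zeta)$ has the form $(g,\zeta/2)$ and is an eigenvector of $\mathcal A$ for $s$. Thus
$$(sI-F_0)g=B\mathbf 1_a,\qquad\Delta_0g+\Delta_B\mathbf 1_a=0.$$
It follows that
$$\Delta_0\,\mathrm{adj}(sI-F_0)B\mathbf 1_a+\det(sI-F_0)\Delta_B\mathbf 1_a=0.$$
The left side is a polynomial in $s$ of degree at most $n$. It vanishes at $n+1$ points, so it vanishes identically.

Dividing by the determinant and expanding at infinity gives $\Delta_B=0$ and $\Delta_0F_0^kB=0$ for all $k$. The columns of the matrices $F_0^k[B,\Sigma]$ span $\mathcal R(\theta)$. Hence $B'=B$ and $A'=A$ on $\mathcal R(\theta)$, a contradiction. This proves (i).

*3) The remaining time.* Condition on $\mathscr F_\sigma$, on the event above. Put $K=K(\bar e_j)$ and $V=x^{\mathsf T}Kx$. By Lemma 4, $K$ and $K^{-1}$ are uniformly bounded.

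The matrix $F(t)=A(t)+B(t)\hat L_j$ is within $C\gamma$ of the closed-loop matrix $\bar F$ of $\bar e_j$. For small $\gamma_0$, therefore, $F(t)^{\mathsf T}K+KF(t)\le-I/2$. While $\hat L_j$ is in use, Itô's formula gives
$$dV^k\le(C_k-V^k/C_k)\,dt+2kV^{k-1}x^{\mathsf T}KD\,dw. \tag{27}$$
Since $|x(\sigma)|^2\le Cb$, optional stopping bounds the probability that $|x|$ reaches $b$ in the window by $C_k'(b^k+H)/b^{2k}$. For $k=400$ this is $O(H^{-4})$.

As long as $|x|\le b$, the stochastic integrals in $dV^2$ and $d(xx^{\mathsf T})$ have quadratic variation at most $Cb^6H$. They stay below $H^{3/4}$, except with negligible probability. Then (27) with $k=2$ gives $\int_\sigma^{T_{j+1}}|\varphi|^4dt\le CH$.

Finally, put $G(t)=\int_\sigma^txx^{\mathsf T}d\tau$. Itô's formula gives
$$|\bar FG(t)+G(t)\bar F^{\mathsf T}+(t-\sigma)\bar\Sigma_j|\le C(b^2+H^{3/4}+\gamma H).$$
The inverse of the Lyapunov operator is uniformly bounded on $E^*$, and (18) follows. ∎

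*Proof of Lemma 6:* Put $a_j=H_j^{-1/10}+\iota_jH_j^{1/10}$. Since $\iota_jH_j^{3/2}\le H_j^2\nu_j$, A2) gives
$$\sum_{j\le k}\iota_jH_j^{3/2}\le CT_{k+1}$$
for large $k$. Consequently
$$\limsup_kT_{k+1}^{-1}\sum_{j\le k}H_ja_j\le CH_\infty^{-1/10}.$$
The same bound gives $\iota_jH_j^{1.2}\le CT_{j+1}^{0.8}$, so
$$\sum_j(H_ja_j/T_{j+1})^2\le O(1)+C\sum_jH_jT_{j+1}^{-1.2}<\infty.$$

Let $m_j=H_j(\mathbb EU_j^2)^{1/2}/T_{j+1}$, and let $H_\infty$ be so large that $2H_j^{-1/10}\le1/2$ eventually. By (19),
$$m_j\le H_ja_j/T_{j+1}+m_{j-1}/2.$$
Hence $\sum m_j^2<\infty$. The martingale convergence theorem and Kronecker's lemma give
$$\sum_{j\le k}H_j\big(U_j-\mathbb E[U_j\mid\mathscr F_{T_j}]\big)=o(T_{k+1})\quad\text{a.s.}$$
Using (19) once more,
$$\sum_{j\le k}H_jU_j\le\sum_{j\le k}H_ja_j+\frac12\sum_{j\le k}H_jU_j+o(T_{k+1}).$$
Since $T_{k+1}\le3T_k$, the lemma follows. ∎
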